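# Second-order risk and collapse exponents for thermal Gaussian energies with known background

Claude

*Autonomous unpublished manuscript*

## Abstract

A source energy of degree $n$ is estimated under relative squared error from $N$ copies of a thermal Gaussian state with known attenuation, background and source floor. Schubr proved that the worst-polynomial minimax risk $R$ of collective or heterodyne measurement approaches $1-e^{-x}$ as $n\to\infty$, where $x=\Gamma n^2/N$ and $\Gamma$ is an explicit cost coefficient. We find the next term. It is an explicit multiple of $n^{-2/3}$ involving the first Airy zero, with remainder $O(n^{-1}\log 2n)$ uniformly in $N$, the dimension and the channel. We also study the exponent $-\log(1-R)$. It is asymptotic to $x$ exactly when $N/(n\Gamma)\to\infty$, and a nonasymptotic expansion for $N\ge n\Gamma$ contains a further correction with a binary logarithm. When $n\Gamma/(N+n)\to\infty$, it is asymptotically half the exponent reached by constant shrinkage of the best unbiased estimator. For a floor that is bright relative to the background and to $N+2n$, we obtain the exact finite-sample risk, which is the same for both measurements. All upper bounds come from one dimension-free construction that shrinks each Taylor component of the energy at the floor by its own factor.

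**Keywords.** Thermal Gaussian states; second-order minimax risk; Airy function; shrinkage; heterodyne measurement.
**MSC 2020.** 62C20, 62F12, 81P50.

## 1 Introduction

In relative terms, a thermal source is hardest to measure when it sits on its occupation floor. A slightly brighter source is slightly easier. An estimator that shrinks by a single constant cannot use this difference. We construct one that does and determine how much can be gained.

The data are $N$ copies of a thermal state with occupation covariance $\eta A+B_0$, where only $A\succeq aI_d$ is unknown. The target is the source energy of a given homogeneous polynomial of degree $n$. Let $R$ be the minimax relative squared error for the worst polynomial, under either collective or heterodyne measurement. Schubr [9, Theorem 2.2] proved that $R\to1-e^{-\lambda}$ when $n\to\infty$ and $x=\Gamma n^2/N\to\lambda$. That theorem has no rate, and for $x\to\infty$ it says only that $R\to1$. For small $x$, the accompanying finite bounds differ by a factor of $512$.

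Our main theorem is a nonasymptotic expansion of $-\log(1-R)$ for $N\ge n\Gamma$. It implies, for all parameter values and with an absolute implied constant,

$$R=1-e^{-x}-\mathfrak a\,\kappa^{2/3}x^{4/3}e^{-x}\,n^{-2/3}+O\!\left(\frac{\log 2n}{n}\right),\qquad \mathfrak a=3.7115\ldots$$

Here $\kappa\in(0,2)$ is the logarithmic rate at which the cost coefficient falls as the source rises from its floor. The theorem also gives the exact range, $N/(n\Gamma)\to\infty$, in which $-\log(1-R)\sim x$. Two further theorems give the leading exponent when $n\Gamma/(N+n)\to\infty$, and the exact risk for sufficiently bright floors.

**Earlier work and what is added.** The model, the unbiased estimator averaged over copy modes, its Wick variance formula and the hard one-mode subfamily are from [9], which attributes the case without background to [8]. Second-order minimax theory through eigenvalue problems goes back to Levit [5] and Bickel [1]. Sudijono, Dobriban and Tchetgen Tchetgen [10] recently found an Airy correction for randomized experiments. In those problems the risk is small, whereas here it may stay of order one or tend to one. Wang [11] studies other functionals of growing order under additive error.

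Our lower bound follows the information-inequality method of Hodges and Lehmann [4]. It replaces the derivative by a finite step, as in the Chapman–Robbins and Brown–Low inequalities [3, 2]. For bright floors we use the classical principle that a lower restriction on a scale parameter leaves the minimax value unchanged [6].

The new ingredient is a graded estimator whose risk, for every polynomial and dimension, is controlled by $n+1$ scalar inequalities. These inequalities nearly coincide with the recursion obtained from the lower bound, and we analyze the two to matching accuracy.

Section 2 gives the statements. Sections 3–4 build the estimator and choose its shrinkage factors. Section 5 proves the lower bounds, and Section 6 converts the expansion into copy budgets.

## 2 Experiment and main results

Let $\rho_B$ be the mixture of coherent states $|Z\rangle$ with $Z\sim\mathrm{CN}(0,B)$. We observe $\rho_B^{\otimes N}$, where

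$$B=\eta A+B_0,\qquad A\succeq aI_d,$$

and $a>0$, $0<\eta\le1$ and $B_0\succeq0$ are known. For a nonzero homogeneous holomorphic polynomial $f$ of degree $n\ge1$, put $F_f(A)=\mathbb E|f(Z)|^2$ with $Z\sim\mathrm{CN}(0,A)$. As in [9], define

$$R_\nu=\sup_f\ \inf_Y\ \sup_{A\succeq aI_d}\mathbb E_A\left(\frac{Y}{F_f(A)}-1\right)^2 .$$

For $\nu=Q$, the real decision $Y$ may follow any collective POVM. For $\nu=H$, it is based on the standard heterodyne records, which are independent $\mathrm{CN}(0,B+I)$ vectors. Statements without a subscript hold for both experiments.

Put $c=\eta a$, $b=\|B_0\|$, $s_0=c+b$ and

$$\beta=\frac{1+s_0}{c},\qquad \alpha=\begin{cases}s_0/c,&\nu=Q,\\ \beta,&\nu=H,\end{cases}\qquad \Gamma=\alpha\beta .$$

Thus $1\le\alpha\le\beta$. Let $\kappa_1=1-1/\alpha$, $\kappa_2=1-1/\beta$ and $\kappa=\kappa_1+\kappa_2$. We use the scales

$$x=\frac{\Gamma n^2}{N},\qquad \Delta=\frac xn,\qquad \zeta=\frac{x^2}{n},\qquad g=\kappa\zeta,\qquad \varrho=\zeta\log\Big(2+\frac1\zeta\Big),$$

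and the exponent $\mathcal E=-\log(1-R)$. With $N^{\overline k}=N(N+1)\cdots(N+k-1)$, define $S$ by

$$1+S=\sum_{k=0}^n\binom nk^2\frac{k!\,\Gamma^k}{N^{\overline k}} .$$

By [9, Theorem 2.1], $S$ is the worst relative variance of the best unbiased estimator. The best constant multiple of that estimator therefore has worst risk $S/(1+S)$.

Let $-\omega=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put $\mathfrak a=4^{1/3}\omega$. The letters $C$ and $c_0$ denote positive absolute constants. Implied constants are absolute unless indicated.

**Theorem 2.1 (Expansion of the exponent).** *For all $n,N,d,a,\eta,B_0$ with $x\le n$,*

$$-C\Big(1+\frac1x\Big)\varrho\ \le\ x-\mathcal E-\mathfrak a\,g^{2/3}-g\log_2\frac nx\ \le\ C\varrho. \tag{1}$$

Suppose that $\kappa$ is bounded away from zero, $n\to\infty$ and $(\log n)^3/n\ll x\ll n$. Then both errors are negligible, and $x-\mathcal E\sim\mathfrak a g^{2/3}+g\log_2(n/x)$. The Airy term dominates at fixed $x$, and the logarithmic term dominates for $x\ge\sqrt n$.

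**Corollary 2.2 (Exact rate and range of the critical law).**

*(a) For all parameter values,*

$$R=1-e^{-x}-\mathfrak a\,\kappa^{2/3}x^{4/3}e^{-x}n^{-2/3}+O\!\left(\frac{\log 2n}{n}\right).$$

*(b) The largest error of the first-order law at degree $n$ is*

$$\sup_{N,d,a,\eta,B_0}\big|R-(1-e^{-x})\big|=\omega\Big(\frac{8}{3e}\Big)^{4/3}n^{-2/3}+O\!\left(\frac{\log 2n}{n}\right).$$

*(c) Along any sequence of experiments, with or without growing degree, $\mathcal E/x\to1$ if and only if $N/(n\Gamma)\to\infty$. In particular, $R\sim x$ whenever $x\to0$.*

Part (a) contains [9, Theorem 2.2].

**Theorem 2.3 (Square-root law in deep collapse).** *Put $\Theta=n\Gamma/(N+n-1)$. For all parameter values,*

$$\big|\mathcal E-n\log(1+\sqrt\Theta)\big|\le3n,\qquad c_0\le\frac{\mathcal E}{n\log(1+\Theta)}\le C. \tag{2}$$

*Along any sequence with $\Theta\to\infty$, we have $1-R=(1+S)^{-1/2+o(1)}$.*

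**Theorem 2.4 (Exact risk above a bright floor).** *If $c\ge4(1+b)(N+2n)$, then in every dimension*

$$R_Q=R_H=1-\frac{N^{\overline n}}{(N+n)^{\overline n}} .$$

## 3 A graded observable and its risk

Write $X=A/a\succeq I$, so that $B=cX+B_0$. For an operator $M$ supported on $\mathrm{Sym}^k(\mathbb C^d)$, Wick's formula gives

$$\mathbb E\langle Z^{\otimes k},MZ^{\otimes k}\rangle=k!\operatorname{Tr}(MB^{\otimes k}),\qquad Z\sim\mathrm{CN}(0,B). \tag{3}$$

If $f(z)=\langle\varphi,z^{\otimes n}\rangle$ with $\varphi$ symmetric, the target is therefore a known multiple of $F(X)=\langle\varphi,X^{\otimes n}\varphi\rangle$. We estimate $F$.

The idea is visible in one mode. There $F=t^n=\sum_j\binom nj(t-1)^j$, and most of the sum comes from $j$ near $n(1-1/t)$. Multiplying the $j$th term by a factor $h_j$ makes the shrinkage depend on the distance from the floor, while the mean remains a polynomial of degree at most $n$.

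### 3.1 Estimators with a prescribed polynomial mean

Let $\mathcal P$ be the span of the functions $X\mapsto(\chi^*X\xi)^k$, with $\xi,\chi\in\mathbb C^d$ and $k\ge0$. It is invariant under translations and dilations of $X$. Its members are the finite sums $\sum_k\operatorname{Tr}(M_kX^{\otimes k})$ with $M_k$ supported on $\mathrm{Sym}^k(\mathbb C^d)$. The $M_k$ are unique, as one sees by taking $X=zz^*$.

Put $P_2=(B+I)/c$. Put $P_1=B/c$ for $\nu=Q$, and $P_1=P_2$ for $\nu=H$. Then

$$0\preceq P_1\preceq(X-I)+\alpha I,\qquad 0\preceq P_2\preceq(X-I)+\beta I. \tag{4}$$

The next lemma is the calculation of [9, Theorem 3.1], extended to mixed degrees.

**Lemma 3.1.** *For every real-valued $G\in\mathcal P$ there is a procedure $Y$ such that, at every $X\succeq I$,*

$$\mathbb EY=G(X),\qquad \mathbb EY^2=\sum_{k\ge0}\frac{k!}{N^{\overline k}}\operatorname{Tr}\big(M_kP_1^{\otimes k}M_kP_2^{\otimes k}\big),$$

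*where $M_k=M_k(X)$ is defined by $G(X+\Xi)=\sum_k\operatorname{Tr}(M_k\Xi^{\otimes k})$.*

*Proof.* Take $\nu=Q$ and regard $G$ as a function of $B$. By (3), exactly one phase-invariant polynomial $q(z,\bar z)$ has $\mathrm{CN}(0,B)$ mean $G$ for all $B\succ0$, and $q$ is real.

For a unit vector $v\in\mathbb C^N$ put $\mathsf b_v=\sum_rv_r\mathsf b_r$, where $\mathsf b_r$ is the vector of annihilators of copy $r$. Average the normally ordered operator $:\!q(\mathsf b_v)\!:$ over uniform $v$. The result conserves total photon number, so it is a self-adjoint direct sum of finite Hermitian blocks. Let $Y$ be its spectral measurement. The state is also block diagonal and has finite polynomial moments, so the moments of $Y$ are the corresponding traces. Each $\mathsf b_v$ is in the state $\rho_B$, which gives $\mathbb EY=G(X)$.

Fix $B$, and let $q_k$ be the part of

$$e_{\xi,\chi}(z)=\exp(z^*\xi+\chi^*z-\chi^*B\xi)$$

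of degree $k$ in both $\xi$ and $\bar\chi$. Its mean at covariance $B+c\Xi$ is $(c\chi^*\Xi\xi)^k/k!$. Hence $k!c^{-k}q_k$ corresponds to the single coefficient $M_k=(\xi\chi^*)^{\otimes k}$, and $q$ is a linear combination of such polynomials.

With $\sigma=v'^*v$, one commutation and a Gaussian integral give the coefficientwise identity

$$\operatorname{Tr}\big[\rho_B^{\otimes N}:\!e_{\xi,\chi}(\mathsf b_v)\!:\ :\!e_{\xi',\chi'}(\mathsf b_{v'})\!:\big]=\exp\big(c\bar\sigma\,\chi'^*P_1\xi+c\sigma\,\chi^*P_2\xi'\big).$$

Different orders are thus orthogonal. Two terms of order $k$ have product expectation $|\sigma|^{2k}\operatorname{Tr}(M_kP_2^{\otimes k}M_k'P_1^{\otimes k})$. Bilinearity and the sphere moment $\mathbb E|\sigma|^{2k}=k!/N^{\overline k}$ give the formula.

For $\nu=H$, replace $B$ by $B+I$ and the annihilators by the records. There is no commutator, and the same identity holds with $P_1=P_2$. □

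### 3.2 Reduction to scalar inequalities

Let $h_0\ge h_1\ge\dots\ge h_n\ge0$. For $U\subseteq[n]$ of size $j$ and $\gamma\ge1$, put

$$\Phi_k^\gamma(j)=\sum_{V\subseteq[n],\,|V|=k}h_{|V\cup U|}\,\gamma^{|V\setminus U|}=\sum_l\binom{n-j}{l}\binom{j}{k-l}\gamma^lh_{j+l}. \tag{5}$$

**Proposition 3.2 (Graded shrinkage).** *For every such sequence,*

$$1-R\ \ge\ \min_{0\le j\le n}\Big\{2h_j-\sum_{k=0}^n\frac{k!}{N^{\overline k}}\,\Phi_k^\alpha(j)\,\Phi_k^\beta(j)\Big\}. \tag{6}$$

*Proof.* Let $(X-I)_U$ act as $X-I$ on the tensor factors in $U$ and as the identity on the others. The numbers $m_U=\langle\varphi,(X-I)_U\varphi\rangle$ are nonnegative and sum to $F$. Hence $p_j=F^{-1}\sum_{|U|=j}m_U$ is a probability distribution.

Apply Lemma 3.1 to $G=\sum_Uh_{|U|}m_U$, which lies in $\mathcal P$ because $\varphi$ is symmetric. Then $\mathbb EY/F=\sum_jp_jh_j$, and

$$M_k=\sum_{|V|=k}\ \sum_{U'\subseteq V^c}h_{k+|U'|}\operatorname{Tr}_{V^c}\big[\varphi\varphi^*(X-I)_{U'}\big]\succeq0 .$$

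The trace of a product of two positive matrices is at most the product of their traces. Applied to $M_k^{1/2}P_i^{\otimes k}M_k^{1/2}$, $i=1,2$, this gives

$$\operatorname{Tr}(M_kP_1^{\otimes k}M_kP_2^{\otimes k})\le\operatorname{Tr}(M_kP_1^{\otimes k})\operatorname{Tr}(M_kP_2^{\otimes k}).$$

Insert (4) and expand on the factors in $V$:

$$\operatorname{Tr}(M_kP_1^{\otimes k})\le\sum_{|V|=k}\sum_Uh_{|V\cup U|}\,\alpha^{|V\setminus U|}m_U=F\sum_jp_j\Phi_k^\alpha(j).$$

The same holds for $P_2$ with $\beta$.

Enlarging $U$ cannot increase any summand of the first sum in (5). So $\Phi_k^\alpha$ and $\Phi_k^\beta$ are both nonincreasing in $j$. By Chebyshev's sum inequality, the product of their $p$-averages is at most the $p$-average of their product. One minus the risk equals $2\mathbb EY/F-\mathbb EY^2/F^2$, which is therefore at least the $p$-average of the braces in (6). □

The constant choice $h_j=1/(1+S)$ recovers the upper bound of [9]. Since $\binom nkk!\le n^k$, it gives

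$$\mathcal E\le\log(1+S)\le n\log(1+\Delta)\le x. \tag{7}$$

For nonconstant sequences a Poisson form is convenient. For real $j\in[0,n]$ put

$$x_j=x\Big(1-\frac{\kappa_1j}{n}\Big)\Big(1-\frac{\kappa_2j}{n}\Big),$$

and let $\Pi_j$ be Poisson with mean $x_j(1-j/n)$. Since $\kappa_1\kappa_2\le\kappa/2$, for $0\le i\le j\le n$ we have

$$\Big(1-\frac jn\Big)\,g\,\frac{j-i}{x}\le x_i-x_j\le g\,\frac{j-i}{x},\qquad x\Big(1-\frac{3j}{n}\Big)\le\mathbb E\Pi_j\le x. \tag{8}$$

**Lemma 3.3.** *Let $\mathcal E_0$ be real. If a nonnegative nonincreasing sequence $(u_j)_{j\ge0}$ satisfies*

$$e^{x_j-\mathcal E_0}\,\mathbb E\,u_{j+\Pi_j}^2\le2u_j-1\qquad(j=0,\dots,n), \tag{9}$$

*then $\mathcal E\le\mathcal E_0$.*

*Proof.* Take $h_j=e^{-\mathcal E_0}u_j$, and put $n_\gamma=\gamma(n-j)+j$. Using $\binom ml\le m^l/l!$ in (5) gives

$$\Phi_k^\gamma(j)\le\frac{n_\gamma^k}{k!}\,\mathbb E\,h_{j+\mathrm{Bin}(k,\,\gamma(n-j)/n_\gamma)}\le\frac{n_\gamma^k}{k!}\,\mathbb E\,h_{j+\mathrm{Bin}(k,\,1-j/n)},$$

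where the second step uses monotonicity. Now $n_\alpha n_\beta/N=x_j$. By Jensen's inequality and Poisson thinning, the sum in (6) is at most

$$\sum_{k\ge0}\frac{x_j^k}{k!}\,\mathbb E\,h^2_{j+\mathrm{Bin}(k,\,1-j/n)}=e^{x_j}\,\mathbb E\,h_{j+\Pi_j}^2 .$$

By (9), each brace in (6) is then at least $e^{-\mathcal E_0}$. □

## 4 Shrinkage profiles and the upper bounds

Condition (9) at $j$ involves only $u_j,u_{j+1},\dots$. We can therefore construct the tail of the sequence first and its initial segment afterwards. Throughout we use

$$\zeta\le2\varrho,\qquad g\le3\varrho,\qquad g\log(2+1/g)\le2\varrho .$$

The last bound holds because $t\log(2+1/t)$ increases in $t$. Put $\ell=(4/g)^{1/3}$, so that $\mathfrak a g^{2/3}=4\omega/\ell^2=\omega g\ell$.

### 4.1 The Airy tail

**Lemma 4.1.** *Let $g$ be below a suitable absolute constant, and put $T=(\log\ell)^{2/3}$. There are $\tau_1\in[\ell,C\ell T]$ and a nonincreasing $C^1$ function $W$ on $(0,\infty)$, constant on $[\tau_1,\infty)$ and smooth on $(0,\tau_1]$, such that on the latter interval*

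$$2W'+W^2\le g\tau-\mathfrak a g^{2/3}+Cg,\qquad |W^{(i)}|\le C\Big(\frac1\tau+\frac{\sqrt T}{\ell}\Big)^{i+1}\quad(i=0,1,2).$$

*Moreover, $W'\le-c_0/\tau^2$ for $\tau\le\ell$.*

*Proof.* Let $\phi=\mathrm{Ai}+\varepsilon\,\mathrm{Bi}$, with $\varepsilon$ chosen so that $\phi'(T)=-\sqrt T\phi(T)$. The asymptotics of the Airy functions and their derivatives [7, §9.7] give $|\varepsilon|\le Ce^{-4T^{3/2}/3}\le C/\ell$. The Wronskian identity $\mathrm{Ai}\,\mathrm{Bi}'-\mathrm{Ai}'\,\mathrm{Bi}=1/\pi$ gives $\phi(T)>0$. Since $\phi''=t\phi$, the function $\phi$ is positive and decreasing on $[0,T]$.

On $[-3,0]$, $\phi$ is a smooth perturbation of $\mathrm{Ai}$ of size $O(1/\ell)$. So it has there a single zero $t_0=-\omega+O(1/\ell)$, and $p=\phi'/\phi$ equals $(t-t_0)^{-1}+O(1)$ on $(t_0,0]$.

We have $p'=t-p^2$ and $p''=1-2pp'$. Hence $p'(T)=0$ and $(\phi^2p')'=\phi^2$, so $p'<0$ on $(t_0,T)$. In particular, $-\sqrt T\le p\le p(0)$ on $[0,T]$. The two differential equations now give

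$$|p^{(i)}|\le C\big((t-t_0)^{-1}+\sqrt T\big)^{i+1}\qquad(i=0,1,2).$$

If $t-t_0\le1$, then $t\le-1$ and $-p'\ge p^2+1\ge c_0(t-t_0)^{-2}$.

Take $\tau_1=\ell(T-t_0)$ and $W(\tau)=(2/\ell)\,p(\min\{t_0+\tau/\ell,\,T\})$. On $(0,\tau_1]$ we have $2W'+W^2=g\tau+4t_0/\ell^2$, and all the claims follow. □

**Lemma 4.2.** *Put $\mu=1+1/x$, and let $J$ be an integer with $0\le J\le\min(n,x^2)$. There are $\delta\in[0,1]$ with $\delta\ge\mathfrak a g^{2/3}-C\mu\varrho$, and a nonincreasing sequence $(u_j)_{j\ge J}$ in $(0,2]$, such that (9) holds for $J\le j\le n$ with $\mathcal E_0=x_J-\delta$.*

*Proof.* We choose large absolute constants $K$ and $C_1$, in that order. The constants $C$ below depend on neither. Put $\delta=\mathfrak a g^{2/3}-C_1\mu\varrho$. If this is not positive, use $\delta=0$ and $u_j=1$ instead. Otherwise $\ell>C_1\mu/(3\omega)$. We may then assume that $\ell>K\mu$, that $\delta\le1$, and that $g$ is below any required absolute constant.

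*The profile.* For real $j\ge J$ set

$$y=\frac{j-J}{x},\qquad \tau_0=K\mu,\qquad \sigma=y+\tau_0,\qquad \tau=\sigma+\tau_0\log\frac\sigma{\tau_0},$$

$$w(y)=W(\tau),\qquad u_j=\sqrt{1+2w(y)} .$$

As a function of $y$, $\tau$ satisfies $\sigma\le\tau\le2\sigma$, $\tau'=1+\tau_0/\sigma\le2$ and $|\tau''|\le1/\sigma$. Thus $w$ is nonincreasing, $C^1$ and piecewise smooth, with

$$|w^{(i)}|\le Cr^{i+1}\quad(i=0,1,2),\qquad r=\frac1\sigma+\frac{\sqrt T}{\ell}.$$

The bound $r$ decreases in $y$. For large $K$ and small $g$ we have $|w|\le1/4$.

It suffices to verify (9) for real $j\in[J,n]$ with $\tau\le\tau_1$. Indeed, $\tau$ starts below $\tau_1$, and after it reaches $\tau_1$, $u_j$ is constant while $x_j$ decreases.

*A sufficient differential inequality.* By (8), $\Pi_j/x$ has mean in $[1-3j/n,1]$ and second moment at most $\mu$. Taylor's formula gives

$$\log\frac{\mathbb E\,u_{j+\Pi_j}^2}{u_j^2}\le\frac{2\,[\mathbb E\,w(y+\Pi_j/x)-w(y)]}{1+2w(y)}\le2w'+C\Big(r^2\frac jn+\mu r^3\Big).$$

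Also

$$-\log\frac{2u_j-1}{u_j^2}=-\log\big(1-(1-1/u_j)^2\big)\le w^2+Cr^3,$$

and (8) gives $x_j-\mathcal E_0\le\delta-gy+gyj/n$. Hence (9) follows from

$$\delta-gy+2w'+w^2+C\mu r^3+C(r^2+gy)\frac jn\le0. \tag{10}$$

*The error terms.* We have $r^3\le C(\sigma^{-3}+g\log\ell)$. Since $J\le x^2$,

$$j/n\le\Delta(y+x)\le\mu\zeta(1+y).$$

Moreover $1+y\le\sigma\le C\ell T$, so $(r^2+gy)(1+y)\le C(1+T^2/\ell)\le C$. The last term of (10) is therefore at most $C\mu\zeta$.

*The main term.* We have $2w'+w^2=2W'+W^2+2W'\tau_0/\sigma$, and

$$2W'\tau_0/\sigma\le-\tfrac12c_0\tau_0(\sigma^{-3}-2g).$$

For $\tau\le\ell$ this follows from Lemma 4.1. For $\tau>\ell$ it holds because $W'\le0$ and $\sigma^{-3}<2g$. Finally, $g\tau\le gy+CK\mu g\log\ell$. The left side of (10) is thus at most

$$\delta-\mathfrak a g^{2/3}+\big(C-\tfrac12c_0K\big)\mu\sigma^{-3}+CK\mu\varrho .$$

Choose $K$ so that the third term is nonpositive, and then take $C_1\ge CK$. □

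### 4.2 A doubling segment near the floor

We now prove the left inequality in (1). Put

$$m_*=\lfloor\log_2\min(x,n/x)\rfloor-10 .$$

If $m_*\le0$, apply Lemma 4.2 with $J=0$.

Suppose $m_*\ge1$. Then $x\ge2^{m_*+10}$ and $\Delta\le2^{-m_*-10}$, so $3m_*^2\Delta<0.01$. For $0\le m\le m_*$ define

$$v_m=2(1+g)(3\cdot2^m-m-2).$$

Then $v_0\ge2$ and $v_m-2v_{m-1}=2(1+g)m$. Since $(1+g)\min(x,n/x)\le3x$, we also have $v_m\le18x\,2^{m-m_*-10}$. Put

$$\bar x=x(1-3m_*\Delta),\qquad L_m=\lfloor\bar x-2\sqrt{xv_m}\rfloor,\qquad J=\sum_{m=1}^{m_*}L_m .$$

Because $2\sqrt{xv_m}\le0.27x\,2^{(m-m_*)/2}$, we have $1\le L_m\le x$ and

$$(m_*-3)x\le J\le m_*x\le\min(n,x^2).$$

Take $\delta$, $\mathcal E_0=x_J-\delta$ and $(u_j)_{j\ge J}$ from Lemma 4.2. Divide $\{0,\dots,J-1\}$, from left to right, into blocks of lengths $L_{m_*},\dots,L_1$. Set $u_j=e^{v_m}$ on block $m$. The whole sequence is nonincreasing.

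Let $j$ lie in block $m$. By (8), $\mathbb E\Pi_j\ge\bar x$. The Poisson bound $\Pr(\mathrm{Poi}(\bar x)\le\bar x-s)\le e^{-s^2/(2\bar x)}$ gives $\Pr(\Pi_j<L_m)\le e^{-2v_m}$. On the complementary event, $j+\Pi_j$ has left the block. Therefore

$$\mathbb E\,u_{j+\Pi_j}^2\le1+e^{2v_{m-1}}\le2e^{2v_{m-1}} .$$

Again by (8), $x_j-\mathcal E_0\le gm+1\le v_m-2v_{m-1}-\log2$. The left side of (9) is thus at most $u_j\le2u_j-1$.

In both cases Lemma 3.3 and (8) give

$$x-\mathcal E\ge x-x_J+\delta\ge g(m_*-4)+\mathfrak a g^{2/3}-C\mu\varrho .$$

Since $\min(x,n/x)=(n/x)\min(\zeta,1)$, we have $gm_*\ge g\log_2(n/x)-C\varrho$. This proves the left inequality in (1).

### 4.3 Two geometric profiles

*Deep collapse.* Take $h_j=4^{-n}r^j$ with $r=1/(1+\sqrt\Theta)$. By (5),

$$\sum_k\Phi_k^\gamma(j)z^k=h_j(1+z)^j(1+\gamma rz)^{n-j}.$$

For $k\le n$ we have $k!/N^{\overline k}\le(\Theta/\Gamma)^k=(z_1z_2)^k$, where $z_1=\sqrt\Theta/\alpha$ and $z_2=\sqrt\Theta/\beta$. Here $1+z_1\le1/r$, and $z_2\le1$ because $\Theta\le\Gamma\le\beta^2$. The sum in (6) is at most the product of the generating functions for $(\gamma,z)=(\alpha,z_1)$ and $(\beta,z_2)$. That product is at most $h_j^2(2/r)^j4^{n-j}\le h_j$. Hence $1-R\ge h_n$, that is,

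$$\mathcal E\le n\log(1+\sqrt\Theta)+n\log4. \tag{11}$$

*Bright floor.* Under the hypothesis of Theorem 2.4, $\vartheta=\log\beta$ is at most $1/(4(N+2n))$. Put $h_*=N^{\overline n}/(N+n)^{\overline n}$ and $h_j=h_*\beta^{2(n-j)}$. The numbers

$$h_*\binom nk^2\frac{k!}{N^{\overline k}}=\binom nk\binom{N+n-1}{n-k}\Big/\binom{N+2n-1}{n}$$

form a hypergeometric law with mean $n^2/(N+2n-1)$. Draw $k$ from this law, then draw a uniform $V\subseteq[n]$ of size $k$, and put $l=|V\setminus U|$ with $|U|=j$. Then $\mathbb El\ge n(n-j)/(N+2n)$.

Write $u=\beta^{2(n-j)}$. We have $\Phi_k^\alpha(j)\le\Phi_k^\beta(j)=h_j\sum_{|V|=k}\beta^{-|V\setminus U|}$. By Jensen's inequality, the sum in (6) is at most $h_*u^2\,\mathbb E e^{-2\vartheta l}$. Since $2\vartheta l\le1$, we have $e^{-2\vartheta l}\le1-\vartheta l$. Each brace in (6) is therefore at least

$$h_*\Big[1-(u-1)^2+u^2\vartheta\,\frac{n(n-j)}{N+2n}\Big]\ge h_* .$$

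The last step uses $u-1\le u\log u=2u\vartheta(n-j)$ and $4\vartheta\le1/(N+2n)$. Thus $R\le1-h_*$ in both experiments.

## 5 The chained lower bound

### 5.1 A two-point inequality

Let $\xi_0$ be a unit eigenvector of $B_0$ with eigenvalue $b$. Take $f(z)=(\xi_0^*z)^n$ and $X=I+(t-1)\xi_0\xi_0^*$ with $t\ge1$. Then $F=t^n$. The mode $\xi_0$ has occupation $s=ct+b$, and the other modes are independent of it and do not depend on $t$. Put

$$\Gamma(t)=\Big(1+\frac{\alpha-1}{t}\Big)\Big(1+\frac{\beta-1}{t}\Big)=\Gamma\prod_{i=1}^2\big(1-\kappa_i(1-1/t)\big).$$

It satisfies $\Gamma(1-\kappa\log t)\le\Gamma(t)\le\Gamma$.

**Lemma 5.1.** *For each $\mathcal E'>\mathcal E$ there is a function $u:[1,\infty)\to[\tfrac12,2e^{\mathcal E'}]$ such that, for $t\ge1$ and $0\le\theta<\sqrt{\Gamma(t)}$,*

$$e^{\Lambda-\mathcal E'}u\big(t(1+\theta)\big)^2\le2u(t)-1,\qquad \Lambda=2n\log(1+\theta)+N\log\Big(1-\frac{\theta^2}{\Gamma(t)}\Big). \tag{12}$$

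*Proof.* Choose a procedure with risk at most $1-e^{-\mathcal E'}$ for every $t$, so that

$$2\,\mathbb E_tY/t^n-\mathbb E_tY^2/t^{2n}\ge e^{-\mathcal E'}. \tag{13}$$

Put $u(t)=e^{\mathcal E'}\mathbb E_tY/t^n$. Its range follows from (13) and $\mathbb E_tY^2\ge(\mathbb E_tY)^2$.

For $\nu=Q$, the states are diagonal in a common basis, so $Y$ is a randomized function of $N$ geometric counts with mean $s$. For $\nu=H$, it is a randomized function of $N$ exponential variables with mean $1+s$. For one observation, the likelihood ratio of $s'$ to $s$ has second moment

$$\Big(1-\frac{(s'-s)^2}{s(1+s)}\Big)^{-1}\qquad\text{or}\qquad\Big(1-\frac{(s'-s)^2}{(1+s)^2}\Big)^{-1},$$

respectively. With $s'-s=ct\theta$, both equal $(1-\theta^2/\Gamma(t))^{-1}$. Cauchy–Schwarz now gives

$$\mathbb E_tY^2\ge\big(1-\theta^2/\Gamma(t)\big)^N\big(\mathbb E_{t(1+\theta)}Y\big)^2 .$$

Substituting this in (13) proves (12). □

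### 5.2 Iteration along a chain

We prove the right inequality in (1). If $n/2<x\le n$, it follows from $x-\mathcal E\le x\le2\zeta$. So assume $\Delta\le1/2$. Take $\mathcal E'=\mathcal E+\zeta$, which is at most $2x$ by (7).

Define $t_0=1$, $\theta_j=n\Gamma(t_j)/N$ and $t_{j+1}=t_j(1+\theta_j)$. Then $\theta_j\le\Delta$, $\log t_j\le j\Delta$ and $\theta_j^2/\Gamma(t_j)=n\theta_j/N\le\Delta^2$. The exponent in (12) at step $j$ satisfies

$$\Lambda_j\ge n\theta_j\Big(2-\Delta-\frac1{1-\Delta^2}\Big)\ge n\theta_j(1-2\Delta)\ge x-gj-2\zeta .$$

Put

$$u_j=u(t_j),\qquad J=\lceil\log_2(n/x)\rceil,\qquad \delta=x-\mathcal E-3\zeta-gJ .$$

It suffices to prove $\delta\le\mathfrak a g^{2/3}+C\varrho$, so assume $\delta>0$. Lemma 5.1 yields the counterpart of (9):

$$e^{\delta-g(j-J)}u_{j+1}^2\le2u_j-1\qquad(j\ge0). \tag{14}$$

*The first $J$ steps.* For $j<J$, (14) gives $(u_{j+1}/2)^2\le u_j/2$. Hence $\log(u_J/2)\le2^{-J}\mathcal E'\le2\zeta$. Using (14) at $j=J$ and $u_{J+1}\ge1/2$, we get $\delta\le2\zeta+\log16$. This settles the case $\zeta\ge1$. From now on $\zeta<1$, so $u_J\le2e^2$, $\delta\le5$ and $\ell>1$.

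*The remaining steps.* Let $\psi(s)=\mathrm{Ai}(s-\omega)$, $\psi_i=\psi(i/\ell)$ and $\Sigma=\sum_{i\ge1}\psi_i^2$. The function $\psi$ vanishes at $0$ and is positive on $(0,\infty)$. Both $\psi$ and $\psi'$ decay faster than any exponential.

Multiply (14) at $j=J+i$ by $\psi_{i+1}^2$ and sum over $i\ge0$. The sums converge absolutely because $u$ is bounded. Maximizing each quadratic in $u_{J+i}$ gives

$$\begin{aligned}\Sigma&\le2u_J\psi_1^2+\sum_{i\ge1}\big(2\psi_{i+1}^2u_{J+i}-e^{\delta-g(i-1)}\psi_i^2u_{J+i}^2\big)\\&\le\frac C{\ell^2}+e^{-\delta}\sum_{i\ge1}e^{gi}\,\frac{\psi_{i+1}^4}{\psi_i^2}.\end{aligned} \tag{15}$$

The ratio $\psi(s)/s$ decreases. Indeed, $(s\psi'-\psi)'=s(s-\omega)\psi\le0$ on $[0,\omega]$, and $\psi'<0$ beyond $\omega$. Thus $\psi_{i+1}/\psi_i\le1+1/i$, and

$$\frac{\psi_{i+1}^4}{\psi_i^2}=2\psi_{i+1}^2-\psi_i^2+\frac{(\psi_{i+1}^2-\psi_i^2)^2}{\psi_i^2}\le2\psi_{i+1}^2-\psi_i^2+\Big(4+\frac5i\Big)(\psi_{i+1}-\psi_i)^2 .$$

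At $s=i/\ell$ we have $e^{gi}=e^{4s/\ell^2}$. An index shift and a Riemann sum give

$$\sum_{i\ge1}e^{gi}(2\psi_{i+1}^2-\psi_i^2)\le\sum_{i\ge1}e^{gi}\psi_i^2=\Sigma+\frac4\ell\int_0^\infty s\psi^2\,ds+O(\ell^{-2}).$$

Since $(\psi_{i+1}-\psi_i)^2\le\ell^{-1}\int_{i/\ell}^{(i+1)/\ell}\psi'^2\,ds$ and $\sum_{i\ge1}e^{-i/\ell}/i\le C\log2\ell$, we also have

$$\sum_{i\ge1}e^{gi}\Big(4+\frac5i\Big)(\psi_{i+1}-\psi_i)^2\le\frac4\ell\int_0^\infty\psi'^2\,ds+C\,\frac{\log2\ell}{\ell^2}.$$

Integration by parts gives $\int_0^\infty(\psi'^2+s\psi^2)\,ds=\omega\int_0^\infty\psi^2\,ds$. Moreover, $\Sigma=\ell\int_0^\infty\psi^2\,ds+O(1)$ and $\Sigma\ge c_0\ell$. Multiplying (15) by $e^\delta/\Sigma$, we obtain

$$\delta\le e^\delta-1\le\frac{4\omega}{\ell^2}+C\,\frac{\log2\ell}{\ell^3}\le\mathfrak a g^{2/3}+C\varrho .$$

This completes the proof of Theorem 2.1.

### 5.3 Uniform consequences

*Proof of Corollary 2.2.* Put $D=x-\mathcal E$, which is nonnegative by (7).

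(a) For $x\le n^{1/4}$, (1) gives

$$|D-\mathfrak a g^{2/3}|\le C\,\frac{x(1+x)}{n}\big(\log2n+|\log x|\big),\qquad D\le C(1+x)^2n^{-2/3}\le C .$$

The claim follows from $1-R=e^{-x}(1+D+O(D^2))$.

For $x>n^{1/4}$, add copies until the scale lies in $(n^{1/4}/2,\,n^{1/4}]$. Extra copies cannot increase the risk, so $1-R\le Ce^{-n^{1/4}/2}=O(1/n)$. The two terms containing $e^{-x}$ are also $O(1/n)$.

(b) The supremum of $\mathfrak a\kappa^{2/3}x^{4/3}e^{-x}$ over $\kappa<2$ and $x>0$ is $\omega(8/(3e))^{4/3}$. At any fixed $n$ it is approached by letting $b/c\to\infty$ and choosing $N$ so that $x\to4/3$.

(c) For $\Delta\le1$, (1) and $\varrho\le C(\zeta^{2/3}+\zeta)$ give

$$0\le1-\mathcal E/x\le C\Delta^{1/3}. \tag{16}$$

Conversely, (7) gives $\mathcal E/x\le\Delta^{-1}\log(1+\Delta)$, so $\mathcal E/x\to1$ forces $\Delta\to0$. □

### 5.4 Deep collapse and bright floors

*Proof of Theorem 2.3.* Use (12) once, with $t=1$ and $\theta^2=n\Gamma/(N+n)\ge\Theta/2$. The range of $u$ gives $2\mathcal E'\ge\Lambda-\log16$, where

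$$\Lambda=2n\log(1+\theta)-N\log(1+n/N)\ge2n\log(1+\sqrt\Theta)-n\log2-n .$$

Letting $\mathcal E'\downarrow\mathcal E$ and using (11) proves the first bound in (2).

By (16), there is an absolute $\Delta_0\in(0,1]$ such that $\mathcal E\ge n\Delta/2$ for $\Delta\le\Delta_0$. In that range $N\ge n$ and $\Delta/2\le\Theta\le\Delta$, which with (7) proves the second bound. If $\Delta>\Delta_0$, then $\Theta\ge\Delta_0/2$, because $1/\Theta\le1+1/\Delta$. Adding copies shows that $\mathcal E\ge n\Delta_0/4$. The second bound then follows from the first.

Finally, $(\Theta/e)^n\le1+S\le(1+\sqrt\Theta)^{2n}$. The left inequality uses the term $k=n$, and the right uses $k!\,\Gamma^k/N^{\overline k}\le\Theta^k$. Hence $\mathcal E/\log(1+S)\to1/2$ when $\Theta\to\infty$. □

*Proof of Theorem 2.4.* By Section 4.3 and $R_Q\le R_H$, it remains to show $R_Q\ge1-h_*$. On the subfamily of Section 5.1, the state can be prepared from $N$ independent $\mathrm{CN}(0,s)$ amplitudes. Their total intensity $\mathsf T$ is sufficient, and $\mathsf T/s$ has the gamma law of shape $N$. So $R_Q$ is at least any Bayes risk for estimating $(s-b)^n$ from $\mathsf T$.

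Give $s$ the prior density $\varepsilon s_0^\varepsilon s^{-1-\varepsilon}$ on $[s_0,\infty)$. The posterior density of $v=\mathsf T/s$ is proportional to $v^{N+\varepsilon-1}e^{-v}$ on $(0,\mathsf T/s_0]$. The least posterior risk is

$$1-\frac{(\mathbb E[\Omega\mid\mathsf T])^2}{\mathbb E[\Omega^2\mid\mathsf T]},\qquad \Omega=v^n(1-bv/\mathsf T)^{-n}\le(s_0/c)^nv^n .$$

As $\varepsilon\to0$, $\mathsf T\to\infty$ in probability. By dominated convergence the Bayes risk tends to $1-(N^{\overline n})^2/N^{\overline{2n}}=1-h_*$. □

## 6 Copy budgets and worked examples

Fix $\lambda\in(0,\infty)$, and let $N_\nu$ be the least number of copies for which $R_\nu\le1-e^{-\lambda}$. The exponent is nonincreasing in $N$, and near $x=\lambda$ one more copy changes $x$ by $O_\lambda(n^{-2})$. Inverting (1) gives, uniformly in the channel and dimension as $n\to\infty$,

$$N_\nu=\frac{\Gamma_\nu n^2}{\lambda}\left[1-\mathfrak a\,(\kappa_\nu^2\lambda)^{1/3}n^{-2/3}+O_\lambda\!\Big(\frac{\log n}{n}\Big)\right].$$

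For a fixed channel, the first-order budget $\Gamma_\nu n^2/\lambda$ is thus too large by order $n^{4/3}$ copies. The ratio of the two budgets is

$$\frac{N_H}{N_Q}=\Big(1+\frac1{s_0}\Big)\left[1-\mathfrak a\lambda^{1/3}\big(\kappa_H^{2/3}-\kappa_Q^{2/3}\big)n^{-2/3}+O_\lambda\!\Big(\frac{\log n}{n}\Big)\right].$$

Since $\kappa_H-\kappa_Q=c/(s_0(1+s_0))>0$, for a fixed channel this ratio approaches the limit found in [9] from below.

### 6.1 Equal source and background

Take $\eta=1$ and $a=b=1/2$, as in [9, §6.1]. Then $\Gamma_Q=8$, $\Gamma_H=16$, $\kappa_Q=5/4$ and $\kappa_H=3/2$. The budgets for risk $1-e^{-1}$ are

$$N_Q=8n^2\big[1-(4.306\ldots)\,n^{-2/3}+O(n^{-1}\log n)\big],$$

$$N_H=16n^2\big[1-(4.863\ldots)\,n^{-2/3}+O(n^{-1}\log n)\big].$$

### 6.2 A one-copy check of the exact risk

Let $n=N=d=1$, write $X=t$, and put $\epsilon=\beta-1$. From one heterodyne record form the unbiased estimate $\hat t=(|Z|^2-1-b)/c$, whose variance is $(t+\epsilon)^2$. The bright-floor profile gives $Y=(\hat t-1+\beta^2)/2$, with relative risk

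$$\frac12-\frac{\epsilon(1+\epsilon)}{2t}+\frac{\epsilon^2(5+4\epsilon+\epsilon^2)}{4t^2}.$$

The hypothesis of Theorem 2.4 reads $\epsilon\le1/12$. Under it the risk is below $1/2$ for every $t\ge1$ and tends to $1/2$ as $t\to\infty$, in agreement with that theorem.

**Scope.** The matching lower bounds concern the worst polynomial, as in [9]. When $x$ is of order $(\log n)^3/n$ or smaller, or when $\kappa$ vanishes quickly, the errors in (1) can exceed its two correction terms. When $\Theta$ stays bounded away from zero and infinity and Theorem 2.4 does not apply, we determine $\mathcal E$ only up to constant factors.
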